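\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{The cost of annual periodicity in the optimization of hydropower operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long-term hydropower models are commonly closed by requiring every reservoir to end the year at the level at which it began. If the data repeat annually and generation is linear in the release, this requirement costs nothing. Actual generation, however, is proportional to release times head. This paper determines what the requirement costs in that case. For one reservoir it is still free. For two reservoirs the worst-case loss factor equals the ratio of highest to lowest head, and it can happen that no cycle of any length is optimal. In every cascade, the best cycle of $k$ years loses only $O(1/k)$ per year, and this rate is sharp. Whether some cycle is optimal is undecidable for three reservoirs, and whether the annual cycle is optimal is undecidable for four, although the model has no integer variables. An example with two reservoirs and three seasons is solved in closed form.
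\end{abstract}

\section{Introduction}

A reservoir system is meant to run indefinitely, whereas an optimization model has a last time step. Baayen, Rauw and Piovesan \cite{BRP} count the resulting terminal cost problem among the main difficulties of hydropower planning, and note that long-term studies can avoid it by imposing annual periodicity. Their own subject is the generation equation
\begin{equation}\label{eq:core}
P = g\rho\eta\, Q\,\Delta H,
\end{equation}
in which $P$ is power, $g$ gravity, $\rho$ density, $\eta$ efficiency, $Q$ release and $\Delta H$ head. They reach this equation by continuation in a parameter $\theta$, from a fixed-head linear model at $\theta=0$ to the full model at $\theta=1$.

Suppose that inflows, prices and operating limits repeat every year. At $\theta=0$ annual periodicity is then harmless, because the average year of any schedule is a feasible annual cycle with the same average revenue. We ask whether it remains harmless once the head is allowed to vary. The question has four parts: (I) when the annual cycle is optimal, (II) how much it can lose, (III) whether longer cycles recover the loss, and (IV) whether optimality can be recognized from the data.

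Concerning (I), \emph{optimality}, the annual cycle is always optimal for a single reservoir (Theorem~\ref{thm:one}). The reason is a monotonicity familiar from Aubry--Mather theory \cite{Aubry}. For the two-reservoir layout of \cite{BRP} with seasonal prices, it can fail for every $\theta>0$, and there need not be an optimal cycle of any length (Section~\ref{sec:examples}). Outside hydropower, it is well known that nonconvex costs can favour unsteady operation \cite{Angeli,Mueller}, and aperiodic optimizers of the same Sturmian type as ours occur in ergodic optimization \cite{Bousch,Jenkinson}.

Concerning (II), the \emph{size of the loss}, the worst-case factor is exactly the ratio of highest to lowest head (Propositions~\ref{prop:kappa} and~\ref{prop:sharp}). A linear program already guarantees this factor. In the worst case, therefore, periodicity takes away the whole benefit of modelling the head.

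Concerning (III), \emph{longer cycles}, the best cycle of $k$ years loses $O(1/k)$ per year (Theorem~\ref{thm:rate}), and no better rate holds in general. Trajectories are usually closed into cycles under a controllability assumption, see e.g.\ \cite{MAA}. For a cascade no such assumption is needed.

Concerning (IV), \emph{recognition}, we obtain our main results. No algorithm decides whether a given cascade of three reservoirs has an optimal cycle, and none decides whether the annual cycle is optimal for a given cascade of four (Theorems~\ref{thm:three} and~\ref{thm:four}). Earlier studies of continuous head-dependent models treat the structure of optima \cite{Feltenmark,Postek} and piecewise-linear reformulations \cite{Ploussard}, always on a finite horizon. The published hardness results known to us rely on discrete unit commitment decisions, see e.g.\ \cite{Regev}. Undecidability is known for the growth of matrix products \cite{Blondel} and for the stability of model predictive control \cite{Lofberg}.

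Computing with piecewise affine maps is a classical technique \cite{Koiran}, and we borrow encodings from Minsky \cite{Minsky}, Kari \cite{Kari} and Paterson \cite{Paterson}. The new step is to show that Equation~(\ref{eq:core}), together with seasonal prices and bounds, makes $d+1$ reservoirs execute such maps on $d$ real numbers. All statements concern global optima and are independent of the method used to compute them.

\section{Optimization with periodic data}

The problems in this paper have the following form. A nonempty compact metric space $\Omega$ of \emph{schedules} is given, together with a homeomorphism $S$ that advances a schedule by one year and a continuous function $f$, the revenue of the first year.

\begin{definition}
The \emph{$k$-year value} and the \emph{long-run value} are
\[
J_k=\max_{S^k\omega=\omega}\ \frac1k\sum_{n=0}^{k-1}f(S^n\omega),
\qquad
J_\infty=\sup_{\omega\in\Omega}\ \limsup_{k\to\infty}\frac1k\sum_{n=0}^{k-1}f(S^n\omega).
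\]
A schedule with $S\omega=\omega$ is called \emph{annual}.
\end{definition}

We always have $J_1\le J_k\le J_\infty$. A planner who imposes annual periodicity obtains at most $J_1$.

\begin{definition}
A problem is \emph{annually optimal} if $J_1=J_\infty$, and \emph{periodically optimal} if $J_k=J_\infty$ for some finite $k$.
\end{definition}

\begin{definition}
Two problems are \emph{equivalent} if their values $J_k$, $1\le k\le\infty$, all differ by the same constant.
\end{definition}

Adding a constant to $f$ gives an equivalent problem. So does adding a \emph{telescoping term} $\psi-\psi\circ S$ with $\psi$ continuous.

We use one fact from ergodic optimization \cite[Propositions 2.2 and 2.3]{Jenkinson}: there is an $S$-invariant ergodic probability measure $\nu$ on $\Omega$ with
\begin{equation}\label{eq:nu}
\E f=J_\infty ,
\end{equation}
where $\E$ denotes expectation under $\nu$.

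\section{Hydroelectric generation in a cascade}

Number the reservoirs $r=1,\dots,R$ from upstream to downstream, and let a year have $N$ time steps. As in the example of \cite{BRP}, all turbines have the same constant efficiency and there is no spill. We choose units in which $g\rho\eta$ and the step length equal one, and measure levels from the tailwater.

With volumes $V$, releases $Q$ and natural inflows $I$, the implicit discretization of \cite{BRP} reads
\begin{align}
V_{r,j}&=V_{r,j-1}+I_{r,j}+Q_{r-1,j}-Q_{r,j},\label{eq:mass}\\
H_{r,j}&=\Gamma_r(V_{r,j}),\qquad \Delta H_{r,j}=H_{r,j}-H_{r+1,j},\nonumber
\end{align}
where $Q_{0,j}=H_{R+1,j}=0$. A schedule is a solution of (\ref{eq:mass}) for all $j\in\mathbb Z$ that respects given bounds on the volumes and releases. The map $S$ shifts time by $N$ steps. With prices $p_j$, the annual revenue is
\[
f=\sum_{j=1}^N p_j\sum_{r=1}^R Q_{r,j}\,\Delta H_{r,j}.
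\]

A \emph{unit cascade} is one with $\Gamma_r(V)=V$ for all $r$. Its reservoirs have vertical walls and unit area, and their volumes are counted from the tailwater level. Writing $V_j$ and $I_j$ for the vectors of volumes and inflows, summation by parts gives, for a unit cascade,
\begin{equation}\label{eq:parts}
\sum_{r=1}^R Q_{r,j}\,\Delta H_{r,j}=\langle I_j+V_{j-1}-V_j,\;V_j\rangle .
\end{equation}

\section{Analysis of the loss from periodicity}

Every cascade in this paper, including those that we construct, satisfies three assumptions.

\begin{itemize}
\item[PER] The inflows, prices and bounds are $N$-periodic in $j$.
\item[BND] Each $V_{r,j}$ and $Q_{r,j}$ has a finite lower and upper bound, and the two may coincide. At least one schedule exists.
\item[PHY] Prices are positive. Inflows and release bounds are nonnegative. Each $\Gamma_r$ is strictly increasing and continuously differentiable. All heads are positive whenever the volume bounds hold.
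\end{itemize}

The set of schedules is then compact in the product topology. Fix $\nu$ as in (\ref{eq:nu}), and put $\bar V=\E V$ and $\bar Q=\E Q$.

\begin{lemma}\label{lem:mean}
The mean $(\bar V,\bar Q)$ is an annual schedule.
\end{lemma}

\begin{proof}
The constraints are affine, so the mean satisfies them. It is $N$-periodic because $\nu$ is invariant.
\end{proof}

Let $\Delta H^{\max}_{r,j}$ and $\Delta H^{\min}_{r,j}$ be the extreme heads allowed by the volume bounds. The \emph{head ratio} of the cascade is $\kappa=\max_{r,j}\Delta H^{\max}_{r,j}/\Delta H^{\min}_{r,j}$.

\begin{proposition}\label{prop:kappa}
Every cascade satisfies $J_\infty\le\kappa J_1$.
\end{proposition}

\begin{proof}
Let $f^{\rm lin}$ be the linear function obtained from $f$ by replacing each head with $\Delta H^{\max}_{r,j}$. Then $f\le f^{\rm lin}\le\kappa f$. If $\omega$ maximizes $f^{\rm lin}$ over the annual schedules, Lemma~\ref{lem:mean} gives
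\[
J_\infty\le\E f^{\rm lin}=f^{\rm lin}(\bar V,\bar Q)\le f^{\rm lin}(\omega)\le\kappa f(\omega)\le\kappa J_1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:one}
A single reservoir is annually optimal.
\end{theorem}

\begin{proof}
For a bounded random variable $Y$ and $0<s<1$, let $Y^{(s)}=\inf\{y:\nu(Y\le y)\ge s\}$ be its quantile. If $Y\le Z+c$ almost surely, then $Y^{(s)}\le Z^{(s)}+c$. After eliminating $Q_j$, every constraint is a bound on $V_j$ or on $V_j-V_{j-1}$. Hence $(V_j^{(s)})_{j\in\mathbb Z}$ defines a schedule $\omega_s$, which is annual by invariance of $\nu$.

The revenue of step $j$ is
\[
p_j(I_j-V_j)\Gamma(V_j)+p_jV_{j-1}\Gamma(V_j).
\]
The expectation of the first term depends only on the distribution of $V_j$. To the second we apply the rearrangement inequality $\E[YZ]\le\int_0^1Y^{(s)}Z^{(s)}ds$ \cite[Theorem 378]{HLP}, noting that $\Gamma(V_j)$ has quantiles $\Gamma(V_j^{(s)})$. Summing over $j$ gives $J_\infty\le\int_0^1f(\omega_s)\,ds\le J_1$.
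\end{proof}

To treat several reservoirs, we describe a schedule by the numbers
\[
z_{r,j}=\sum_{s=1}^{r}(V_{s,j}-\bar V_{s,j}),
\]
placed on the vertices of the grid $\{0,\dots,R\}\times\mathbb Z$. Then
\[
V_{r,j}-\bar V_{r,j}=z_{r,j}-z_{r-1,j},\qquad Q_{r,j}-\bar Q_{r,j}=z_{r,j-1}-z_{r,j}.
\]
Conversely, any $z$ that vanishes on row $0$ defines a solution of (\ref{eq:mass}) by these formulas. The bounds become one constraint
\begin{equation}\label{eq:edge}
-\sigma^-_{ab}\le z_a-z_b\le\sigma^+_{ab}
\end{equation}
for each edge $ab$, where $\sigma^\pm_{ab}\ge0$ by Lemma~\ref{lem:mean}. On row $0$ we set $\sigma^\pm_{ab}=0$.

Call an edge \emph{rigid} if $\sigma^-_{ab}\sigma^+_{ab}=0$. A \emph{cluster} is a connected component of the graph with all the vertices and only the rigid edges. It is \emph{large} if it has more than $n_0=(R+1)N$ vertices, and \emph{small} otherwise.

\begin{lemma}\label{lem:cluster}
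Almost surely, $z$ is constant on every cluster and zero on every large cluster.
\end{lemma}

\begin{proof}
On a rigid edge, $z_a-z_b$ has mean zero and only one possible sign, so it vanishes almost surely.

A large cluster contains two vertices of the same row that lie a whole number $w\ge1$ of years apart. Let $K$ be a path in the cluster joining them, viewed as a subset of the plane. The chord theorem \cite{Hopf} states that if a compact connected plane set meets its translate by $w$ times a vector, then it meets its translate by that vector. So $K$ meets its translate by one year. Both are paths of rigid grid edges, so they share a vertex, and the cluster equals its own translate by one year.

The value of $z$ on the cluster is therefore an $S$-invariant random variable. By ergodicity it equals its mean, which is zero.
\end{proof}

\begin{theorem}\label{thm:rate}
For every cascade there is a constant $C$ such that $J_\infty-J_k\le C/k$ for all $k\ge1$.
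\end{theorem}

\begin{proof}
Let $Z$ bound $|z|$ over all schedules. By PER there is a $\sigma>0$ with $\sigma^\pm_{ab}\ge\sigma$ on all nonrigid edges. Choose $q\in(0,1)$ with $(q^{-n_0-1}-1)Z\le\sigma$. None of these numbers depends on $k$.

By (\ref{eq:nu}), some schedule $z$ has the properties in Lemma~\ref{lem:cluster} and earns at least $kJ_\infty$ in its first $k$ years. Put $h(j)=\max\{0,\min\{j,kN-j\}\}$. For a vertex $a=(r,j)$ of a large cluster, let $d_a=h(j)$. For a vertex of a small cluster, let $d_a$ be the minimum of $h$ over that cluster. Then $h(j)-n_0\le d_a\le h(j)$, so $|d_a-d_b|\le n_0+1$ on every edge. Define
\[
\tilde z_a=(1-q^{d_a})\,z_a .
\]
On a rigid edge, $\tilde z_a=\tilde z_b$. On any other edge,
\[
\tilde z_a-\tilde z_b=(1-q^{d_a})(z_a-z_b)+q^{d_a}\,(q^{d_b-d_a}-1)z_b
\]
is a convex combination of $z_a-z_b$ and a number of modulus at most $\sigma$. Thus $\tilde z$ satisfies (\ref{eq:edge}). It vanishes on row $0$ and at times $0$ and $kN$, so its first $k$ years can be repeated to form a periodic schedule. Finally,
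\[
\sum_{j=0}^{kN}\sum_{r=1}^R|z_{r,j}-\tilde z_{r,j}|\le\frac{2RZq^{-n_0}}{1-q}.
\]
The revenue of a step is a Lipschitz function of two adjacent columns of $z$. The total loss over the $k$ years is therefore bounded independently of $k$.
\end{proof}

\begin{remark}
The right-hand side of (\ref{eq:parts}) equals $\langle I_j,V_j\rangle-\frac12|V_j-V_{j-1}|^2+\frac12(|V_{j-1}|^2-|V_j|^2)$. At a constant price, the revenue of a unit cascade is thus concave up to a telescoping term, and Jensen's inequality shows that the cascade is annually optimal. The unit cascades below must therefore have varying prices.
\end{remark}

\section{Analysis of decidability}

All data in this section are rational, and all constructions can be carried out by an algorithm. We first remove the sign restrictions in PHY, then build elementary operations out of time steps, and then combine these operations into machines.

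A \emph{reduced problem} has $T$ steps per year and variables $v_j\in\mathbb R^R$, $j\in\mathbb Z$. The \emph{outflows} of step $j$ are $t_{r,j}=\sum_{s\le r}(v_{s,j-1}-v_{s,j})$. All $v_{r,j}$ and $t_{r,j}$ have finite bounds, of any sign. Step $j$ earns
\begin{equation}\label{eq:reduced}
\pi_j\langle v_{j-1}-v_j,v_j\rangle+\langle\ell_j,v_j\rangle,
\end{equation}
with a price $\pi_j>0$ and an arbitrary vector $\ell_j$. The data are $T$-periodic. A quantity is \emph{pinned} if both of its bounds are zero, and an index $j$ is an \emph{anchor} if $v_{1,j}$ is pinned.

\begin{lemma}\label{lem:real}
Consider a feasible reduced problem in which every index is connected to an anchor, earlier or later, by steps whose last outflow $t_R$ is pinned. It is equivalent to a unit cascade with $R$ reservoirs.
\end{lemma}

\begin{proof}
Let $D>0$ exceed the modulus of every bound. Put $\Lambda=3D\max_j\pi_j$ and
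\[
W_j=\frac{\Lambda}{\pi_j}\,(R,R-1,\dots,1),\qquad G_j=\|\ell_j\|_\infty+\|W_{j+1}-W_j\|_\infty .
\]
Let $e_1$ be the first unit vector and $\one$ the vector of ones. We replace step $j$ by three time steps, starting from the volumes $W_j+v_{j-1}$. The inflow $F_j\ge0$ will be chosen below.
\[
\begin{array}{c|c|c|c}
\text{price}&\text{inflow}&\text{release of plant } r&\text{final volumes}\\ \hline
\pi_j&De_1&D+t_{r,j}&W_j+v_j\\
2&RG_je_1&(R-r)G_j&W_j+G_j\one+v_j\\
1&F_j&\sum_{s\le r}(F_j+G_j\one+W_j-W_{j+1})_s&W_{j+1}+v_j
\end{array}
\]
The releases in the last two rows are fixed by coinciding bounds. All other bounds are translates of those on $t_{r,j}$ and $v_{r,j}$. The schedules of the two problems then correspond one to one. All releases are nonnegative, and all heads are at least $D$.

Apply (\ref{eq:parts}) to the three rows. The term $\pi_j\langle v_{j-1}-v_j,W_j\rangle$ telescopes, because $\pi_jW_j$ does not depend on $j$. Apart from this term and a constant, we obtain (\ref{eq:reduced}) with $\ell_j$ replaced by
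\[
(\pi_jD+2RG_j)e_1+F_j-G_j\one+W_j-W_{j+1}.
\]
Put $c_j=\pi_jD+2RG_j$. This vector equals $\ell_j+g_j$ if we choose
\[
F_j=(\ell_j+G_j\one+W_{j+1}-W_j)+(g_j-c_je_1).
\]
Both $g_j=c_j\one$ and $g_j=c_je_1$ give $F_j\ge0$. The choices at index $j$ do not involve $\ell_{j'}$ for any other $j'$.

First treat the indices that are not anchors, with $g_j=c_j\one$. By hypothesis, the unwanted term $c_j\langle\one,v_j\rangle$ equals $c_j\langle\one,v_{j'}\rangle$ for an anchor $j'$. We cancel it, up to a telescoping term, by subtracting $c_j\one$ from $\ell_{j'}$. Then treat the anchors, using their modified vectors $\ell_j$ and taking $g_j=c_je_1$. There the unwanted term $c_jv_{1,j}$ is zero.
\end{proof}

We now take $R=d+1$ and store $d$ numbers $y_1,\dots,y_d$, called \emph{registers}, as the vector $v=(0,y_1,\dots,y_d)$.

\begin{definition}\label{def:block}
A \emph{block} acting on register $r$ has an input $y\in\mathbb R^d$, an output $y'\in\mathbb R^d$ and an auxiliary variable $x\in\mathbb R$. Its constraints are $y_s'=y_s$ for $s<r$, together with finite bounds on
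\[
y_s,\quad y'_s,\quad x,\quad y_r-x,\quad y_r-y_r',\quad \textstyle\sum_s(y_s-y_s').
\]
Its revenue is an affine function plus
\begin{equation}\label{eq:block}
\pi\sum_{s\ge r}y_sy_s'+x\,(ax+by_r+b'y_r')+\sum_s\big(\gamma_sy_s^2+\gamma_s'y_s'^2\big),
\end{equation}
where $\pi>0$ and the other coefficients are arbitrary.
\end{definition}

\begin{lemma}\label{lem:block}
Consider a feasible problem whose year is a finite chain of blocks, each output being the next input. It is equivalent to a unit cascade with $d+1$ reservoirs.
\end{lemma}

\begin{proof}
We build each block from steps of a reduced problem. Call a step \emph{local} if all its outflows are pinned except one $t_i$ with $i<R$. Such a step changes only coordinates $i$ and $i+1$, and preserves their sum. We display only these two coordinates, and call a pinned coordinate a \emph{hole}.

A local step $(0,y)\to(y,0)$, or its reverse, earns $-py^2$ at price $p$. Two local steps $(0,y)\to(m,y-m)\to(y,0)$ at prices $p$ and $7p$ earn
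\[
pm(y-2m)+7p(m-y)y=py^2-2p(m-2y)^2,
\]
whose maximum over $m$ is $py^2$. Move the hole from the top to the bottom by double steps, and return it by single steps. This \emph{sweep} leaves the registers unchanged. With suitable prices it earns any prescribed $\sum_s\gamma_sy_s^2$.

For the main part of the block, move the hole by single steps until it lies just above register $r$. Writing $y,y'$ for $y_r,y_r'$, perform
\[
(0,y)\xrightarrow{p_1}(m,y-m)\xrightarrow{p_2}(x,y-x)\xrightarrow{\pi}(x,y'-x)
\xrightarrow{p_3}(m',y'-m')\xrightarrow{p_4}(y',0)
\]
at the prices shown, and return the hole to the top. The middle step pins only $t_1,\dots,t_r$, so it also replaces $y_s$ by a free value $y_s'$ for each $s>r$. The other steps are local. The five steps earn
\begin{multline*}
p_1m(y-2m)+p_2(m-x)(2x-y)+\pi(y-y')(y'-x)\\
+\pi\sum_{s>r}(y_s-y_s')y_s'+p_3(x-m')(2m'-y')+p_4(m'-y')y'.
\end{multline*}
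This is strictly concave in $(m,m')$. Its maximum over these variables has the form (\ref{eq:block}), where, with $q=p_2^2/(2p_1)$,
\[
a=q-2p_2+\tfrac12p_3,\qquad b=\tfrac32p_2-q-\pi,\qquad b'=\tfrac12(p_4-p_3)+\pi .
\]
Given $a,b,b',\pi$, these equations are solved by
\[
q=\tfrac32p_2-\pi-b,\qquad p_3=p_2+2(a+b+\pi),\qquad p_4=p_3+2(b'-\pi).
\]
For large $p_2$ all prices are positive. A sweep before and a sweep after the main part adjust the coefficients $\gamma_s$ and $\gamma_s'$.

Each of $y_s,y_s',x,y_r-x$ is a coordinate of some $v_j$, and $y_r-y_r'$ and $\sum_s(y_s-y_s')$ are outflows of the middle step. So the bounds and linear terms of the block can be imposed. We take all remaining bounds wide enough to admit the maximizing values of the variables $m,m'$. Each of these variables occurs in one block only, so maximizing over them does not change any value $J_k$.

A block begins and ends at an anchor, and $t_R$ is pinned in all its steps except the middle one. Hence Lemma~\ref{lem:real} applies.
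\end{proof}

\begin{definition}
A \emph{machine} with $d$ registers is a list of rules $i=0,\dots,m$. Rule $i$ consists of a nonempty closed box $K_i=\prod_sK_{i,s}\subset[0,1]^d$, possibly degenerate, and a map $\phi_i$ with $\phi_i(K_i)\subset[0,1]^d$. The map acts on coordinate $s$ by an affine function $\phi_{i,s}$ of positive slope. A \emph{move} is a pair $(y,\phi_i(y))$ with $y\in K_i$. If $d=3$, rule $0$ may be \emph{guarded}, in which case it applies only when $|y_1-y_2|\le y_3$. A \emph{run} is a two-sided infinite sequence of consecutive moves.
\end{definition}

From now on, distances are taken in the maximum norm, and $a^+=\max\{a,0\}$.

\begin{proposition}\label{prop:machine}
Let a machine with $d$ registers and at least one run be given, together with a number $\tau$. One can compute a polytope $X$, whose points $\xi$ include coordinates $y,y'\in\mathbb R^d$ and $x\in\mathbb R$, a quadratic function $\Phi\ge0$ on $X$, and an integer $M\ge1$ with the following properties.
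\begin{itemize}
\item[(a)] A triple $(y,y',x)$ extends to a zero of $\Phi$ in $X$ if and only if $(y,y')$ is a move and $x=(y_d'-\tau)^+$.
\item[(b)] Every $\xi\in X$ lies within distance $\sqrt{M\Phi(\xi)}$ of a zero of $\Phi$ in $X$.
\item[(c)] For any $\beta$, let $(\mathcal P_\beta)$ be the problem whose schedules are the two-sided sequences in $X$ in which each $y'$ is the next $y$, with annual revenue $\beta x^2-\Phi$. Then $(\mathcal P_\beta)$ is equivalent to a unit cascade with $d+1$ reservoirs.
\end{itemize}
\end{proposition}

\begin{proof}
We define four instructions. Each has constraints and a penalty that is nonnegative under them. In the first three, $y$ and $y'$ stand for $y_r$ and $y_r'$.

\smallskip\noindent
\textsc{Kink}. Given $c$, $e$ and $\lambda>0$, require $x\ge0$ and $y-x\le c$. The penalty is
\[
x(c-y+x)+\big(y'-x-\lambda(y-x)-e\big)^2 .
\]
It vanishes exactly when $x=(y-c)^+$ and $y'=(y-c)^++\lambda\min\{y,c\}+e$. This map has slope $\lambda$ to the left of $c$ and slope one to the right. Every continuous, strictly increasing, piecewise affine function on a bounded interval is a composition of such maps.

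\smallskip\noindent
\textsc{Jump}. Given $c$, require $y'-y$ to lie between $0$ and $c$. The penalty
\[
(y'-y)(c-y'+y)+(x-2y'+2y)^2
\]
can vanish exactly when $y'\in\{y,y+c\}$.

\smallskip\noindent
\textsc{Gap}. Given $c_1<c_2$ and a large $L$, put $w=c_2-c_1+L$. Require $0\le x\le w$ and $c_1-L\le y-x\le c_1$. The penalty
\[
x(w-x)+(y-y')^2
\]
can vanish exactly when $y'=y\in[c_1-L,c_1]\cup[c_2,c_2+L]$. This excludes the interval $(c_1,c_2)$.

\smallskip
In these three penalties, $yy'$ has the coefficient $-\pi$ with $\pi=2\lambda$, $6$ and $2$ respectively. To hold the later registers in place, we add $\frac\pi2\sum_{s>r}(y_s-y_s')^2$. The negative of each penalty is then the revenue of a block.

\smallskip\noindent
\textsc{Test}. To require $\sum_sc_sy_s\le b$, scale the inequality so that $\lambda_s=1-c_s>0$ for all $s$. Use a block with $r=1$, the constraints $x=0$ and $\sum_s(y_s-y_s')\le b$, and the penalty $\sum_s(y_s'-\lambda_sy_s)^2/\lambda_s$. Here $\pi=2$. At zero penalty the constraint is the desired inequality, and register $s$ has been multiplied by $\lambda_s$. We undo these multiplications with \textsc{Kink}s.

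\smallskip
One year consists of the following program.
\begin{enumerate}
\item Test that $y\in[0,1]^d$.
\item Apply $m$ \textsc{Jump}s with $c=3$ to each register, and test that any two registers differ by at most $1$. All registers have then been increased by the same amount $3i$, for a freely chosen $i\in\{0,\dots,m\}$.
\item Using \textsc{Gap}s and \textsc{Test}s, require register $s$ to lie in $\bigcup_l(3l+K_{l,s})$. If rule $0$ is guarded, test also that $|y_1-y_2|\le y_3$. This is the guard if $i=0$, and it holds automatically if $i\ge1$.
\item Apply to register $s$ a continuous, strictly increasing, piecewise affine function that equals $3l+\phi_{l,s}(\,\cdot-3l)$ on $3l+K_{l,s}$ for each $l$.
\item Apply $m$ \textsc{Jump}s with $c=-3$ to each register, and test that the result lies in $[0,1]^d$. This removes $3i$.
\item Apply a \textsc{Kink} with $(c,e,\lambda)=(\tau,0,1)$ to register $d$.
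\end{enumerate}
Choose all unspecified bounds wide enough to admit every execution with zero penalty. Let $\xi$ collect the variables of all the blocks, let $X$ be their feasible set, and let $\Phi$ be the total penalty. Let $y$ be the first input, $y'$ the last output, and $x$ the last auxiliary variable. Then (a) holds by construction. Adding $\beta x^2$ preserves the form (\ref{eq:block}), so (c) follows from Lemma~\ref{lem:block}.

For (b), note that each term of $\Phi$ is a positive multiple of a product of two affine functions, and that this product is nonnegative on $X$. It is therefore at least the square of the factor of smaller modulus. For a selection $\sigma$ of one factor from each term, let $g_\sigma$ be the largest modulus of the selected factors. Then $\Phi\ge c_0\min_\sigma g_\sigma^2$ for some $c_0>0$.

The polyhedron $X_\sigma=\{\xi\in X:g_\sigma(\xi)=0\}$ consists of zeros of $\Phi$. By Hoffman's theorem \cite{Hoffman}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So if $X_\sigma\ne\emptyset$, the distance from $\xi\in X$ to the zero set is at most a constant times $g_\sigma(\xi)$. If $X_\sigma=\emptyset$ the same is true, because $g_\sigma$ has a positive minimum on the compact set $X$. Hence some $M$ satisfies (b).

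For a given $M$, statement (b) is a first-order sentence about real numbers, and is therefore decidable \cite{Tarski}. We find $M$ by trying $1,2,3,\dots$ in turn.
\end{proof}

\begin{theorem}\label{thm:three}
It is undecidable whether a unit cascade with three reservoirs and rational data is periodically optimal.
\end{theorem}

\begin{proof}
The problem $(\mathcal P_0)$ of Proposition~\ref{prop:machine} has $J_\infty=0$, and it has $J_k=0$ exactly when the machine has a run of period $k$. It is undecidable whether a two-counter program halts when started with empty counters \cite[Chapter 14]{Minsky}. Given such a program, it thus suffices to construct a machine with two registers that always has a run, and that has a periodic run exactly when the program halts.

Encode the counter values $c_1,c_2$ after $t$ instructions as $n=2^{c_1}3^{c_2}5^t$. Write $n=6h+i$ with $h\ge0$ and $i\in\{1,\dots,6\}$. An instruction $\sigma$ replaces $n$ by $\mu n$ and passes to an instruction $\sigma'$. Here $\sigma'$ and $\mu\in\{10,15,5/2,5/3,5\}$ depend only on $(\sigma,i)$. The new value is $ah+b$, with the integers $a=6\mu$ and $b=\mu i$, and it exceeds $n$. For the halting instruction we instead take $(a,b)=(0,1)$ and let $\sigma'$ be the initial instruction, so that the program restarts.

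We implement this with two integers $(A,B)$ and a graph with nodes $\sigma$, $(\sigma,i,1)$ and $(\sigma,i,2)$. Its transitions are
\[
\begin{array}{l|c|c}
\text{transition}&\text{condition}&\text{added to }(A,B)\\ \hline
\sigma\to(\sigma,i,1)&B=0&(-i,0)\\
(\sigma,i,1)\to(\sigma,i,1)&&(-6,1)\\
(\sigma,i,1)\to(\sigma,i,2)&A=0&(b,0)\\
(\sigma,i,2)\to(\sigma,i,2)&&(a,-1)\\
(\sigma,i,2)\to\sigma'&&(0,0)
\end{array}
\]
Between two consecutive departures from instruction nodes, the conditions force a change from $(6h+i,0)$ to $(ah+b,0)$ with $h\ge0$.

Represent $A$ and $B$ by real numbers $Y_A,Y_B\in[1,3]$. To add an integer $e$, multiply by $2^e3^l$, where $l$ is any integer that keeps the result in $[1,3]$. To test for zero, require the value $1$. Number the nodes $0,\dots,L-1$, and at node $u$ use the registers $y_1=(3u+Y_A)/(3L)$ and $y_2=Y_B/3$. Each transition becomes finitely many rules of a machine.

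Each addition defines a bijection of $[1,3)$. Staying in one of the loops forever therefore gives a run. If the program halts, we keep $Y_A,Y_B$ in $[1,3)$ and follow the computation from $(A,B)=(1,0)$ until it restarts. This gives a periodic run.

Conversely, in a periodic run the multipliers of $Y_B$ over one period have product one, so the integers added to $B$ have sum zero. The run thus cannot stay in a single loop, and it passes both kinds of test. Hence $Y_A$ and $Y_B$ are products of powers of $2$ and $3$, and their exponents of $2$ obey the table. Every nonhalting instruction increases $A$, so the run must use the halting instruction. Between two consecutive uses it executes the program from its initial configuration. The program therefore halts.
\end{proof}

\begin{remark}
In this construction, an optimal period is at least as long as the running time of the program. So no computable function of the data bounds the shortest optimal period when one exists. With one register, take the rules $y\mapsto2y$ on $[\frac13,\frac12]$ and $y\mapsto\frac23y$ on $[\frac12,1]$, as in \cite{Kari}. They have runs but no periodic run. Hence some cascade with two reservoirs and rational data is not periodically optimal.
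\end{remark}

\begin{theorem}\label{thm:four}
It is undecidable whether a unit cascade with four reservoirs and rational data is annually optimal.
\end{theorem}

\begin{proof}
We use the mirror image of the modified Post correspondence problem \cite[Section 8.5]{HU}. The input consists of pairs $(u_i,w_i)$, $0\le i\le m$, of nonempty words in two letters, with $m\ge1$ and $u_0\ne w_0$. It is undecidable whether there are $i_1,\dots,i_n\in\{1,\dots,m\}$ for which the words
\begin{equation}\label{eq:words}
u=u_{i_n}\cdots u_{i_1}u_0,\qquad w=w_{i_n}\cdots w_{i_1}w_0
\end{equation}
are equal. We take the letters to be the digits $3$ and $6$, and write $0.u$ for the decimal fraction with digits $u$.

\emph{The machine.} Put $\tau=10^{-|u_0|-2}$. All rules have the box $K=[0,1]^2\times[0,2\tau]$, rule $0$ is guarded, and
\begin{align*}
\phi_0(y)&=\big(0.u_0+10^{-|u_0|-2}y_1,\ \ 0.w_0+10^{-|w_0|-2}y_2,\ \ \tau+y_3/2\big),\\
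\phi_i(y)&=\big(0.u_i+10^{-|u_i|}y_1,\ \ 0.w_i+10^{-|w_i|}y_2,\ \ 10^{-|u_i|}y_3\big),\qquad i\ge1 .
\end{align*}
These maps send $K$ into itself and contract distances by a factor of at most $\frac12$. The fixed point of $\phi_1$ gives a run. We consider $(\mathcal P_\beta)$ with $\beta=1/(81M)$. At a zero of $\Phi$, we have $x=y_3/2$ if the move uses rule $0$, and $x=0$ otherwise.

Let $\mathcal R$ be the union of the sets $\phi_{i_n}\circ\dots\circ\phi_{i_1}\circ\phi_0(K)$ over $n\ge0$ and $i_1,\dots,i_n\ge1$. Every $\phi_i$ maps $\mathcal R$ into itself. With $u,w$ as in (\ref{eq:words}), the points of such a set satisfy
\begin{gather*}
y_1\in0.u+10^{-|u|}[0,0.01],\qquad y_2\in0.w+10^{-|w|}[0,0.01],\\
y_3\in10^{-|u|}[0.01,0.02].
\end{gather*}
If $u=w$, these points satisfy the guard and have $y_3>0$. If $u\ne w$, put $l=\min\{|u|,|w|\}$. The expansions of $0.u$ and $0.w$ first differ at or before digit $l+1$, and there they differ by at least $3$. Hence $|0.u-0.w|\ge0.2\cdot10^{-l}$ and $|y_1-y_2|\ge0.19\cdot10^{-l}$. The points then lie in
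\[
\mathcal N=\{y:|y_1-y_2|\ge2y_3\}.
\]
In particular, $\phi_0(K)\subset\mathcal N$.

If $y$ satisfies the guard and has distance $\delta$ from $\mathcal N$, then $2(y_3-\delta)\le y_3+2\delta$, so $y_3\le4\delta$. Consequently
\begin{equation}\label{eq:bonus}
0\le x\le2\dist(y,\mathcal N)\qquad\text{at every zero of }\Phi .
\end{equation}

\emph{The annual value is zero.} The fixed point of $\phi_1$ shows that $J_1\ge0$. Now let $\xi\in X$ have $y=y'$. Let $\xi^*$ be a nearest zero of $\Phi$, at distance $\varepsilon\le\sqrt{M\Phi(\xi)}$. If $\xi^*$ does not use rule $0$, then $|x|\le\varepsilon$. If it does, its output lies in $\mathcal N$ and within $2\varepsilon$ of its input, and (\ref{eq:bonus}) gives $|x|\le5\varepsilon$. In both cases $\beta x^2\le\Phi(\xi)$. Hence $J_1=0$.

\emph{If there is a solution, then $J_\infty>0$.} The corresponding contraction $\phi_{i_n}\circ\dots\circ\phi_{i_1}\circ\phi_0$ has a fixed point in $K$. This point satisfies the guard and has $y_3>0$. It starts a periodic run with positive revenue.

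\emph{If there is no solution, then $J_\infty=0$.} In this case $\mathcal R\subset\mathcal N$. Take a periodic schedule $(\xi_n)$. Let $\xi_n^*$ be a zero of $\Phi$ nearest to $\xi_n$, at distance $\varepsilon_n$, and let $\delta_n$ be the distance from the input of $\xi_n$ to $\mathcal R$. The input of $\xi_n^*$ lies within $\delta_n+\varepsilon_n$ of $\mathcal R$. The contraction property and (\ref{eq:bonus}) give
\[
\delta_{n+1}\le\tfrac12(\delta_n+\varepsilon_n)+\varepsilon_n,\qquad |x_n|\le2(\delta_n+\varepsilon_n)+\varepsilon_n .
\]
Taking Euclidean norms over one period, we obtain $\|\delta\|_2\le3\|\varepsilon\|_2$ and then $\|x\|_2\le9\|\varepsilon\|_2$. Thus
\[
\beta\sum_nx_n^2\le\frac1M\sum_n\varepsilon_n^2\le\sum_n\Phi(\xi_n),
\]
so $J_k=0$ for every finite $k$. Theorem~\ref{thm:rate}, applied to the equivalent cascade, gives $J_\infty=0$.

That cascade has four reservoirs, and it is annually optimal exactly when the correspondence problem has no solution.
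\end{proof}

\section{Examples}\label{sec:examples}

Our first example has the layout used in \cite{BRP}: two reservoirs of equal area, with natural inflow into the upper one only. It is a unit cascade with three seasons and a parameter $\alpha\in(0,1)$. Table~\ref{tab:example} lists the data, and $\{t\}$ denotes the fractional part of $t$.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
 & Season 1 & Season 2 & Season 3\\ \hline
Price & $1$ & $9$ & $1$\\
Upstream inflow & $6$ & $\alpha$ & $6$\\
Upstream release & $[0,12]$ & $\alpha$ & $[0,12]$\\
Downstream release & $6$ & $[0,1]$ & $6$\\
Upstream level & $[80,120]$ & $[80,120]$ & $100$\\
Downstream level & $[30,70]$ & $[30,70]$ & $[50,51]$
\end{tabular}
\caption{Data of the first example. Levels refer to the end of the season.}
\label{tab:example}
\end{table}

\begin{proposition}\label{prop:example}
The cascade of Table~\ref{tab:example} satisfies
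\[
J_\infty-J_k=\frac{7}{2k}\,\{k\alpha\}\big(1-\{k\alpha\}\big).
\]
If $\alpha$ is rational, the shortest optimal period is its denominator. If $\alpha$ is irrational, no periodic schedule is optimal.
\end{proposition}

\begin{proof}
Let $y$ and $y'$ be the downstream levels at the start and end of a year. Let $6+e$ be the upstream release in season 1, and let $b=\alpha+u$ be the downstream release in season 2. The upstream release in season 3 must be $6-e$, and $y'=y-u$. The successive pairs of levels are
\[
(100-e,\,y+e),\qquad(100-e,\,y'+e),\qquad(100,\,y').
\]
The level bounds of seasons 1 and 2 are never active. Adding the three seasons gives
\[
f=1200+900\alpha-2e^2+e(8u-6-9\alpha)+9uy' .
\]
We substitute
\[
2uy'=y^2-y'^2-u^2,\qquad u^2=\alpha(1-\alpha)+(1-2\alpha)u-b(1-b),
\]
and complete the square in $e$. Multiples of $u=y-y'$ and of $y^2-y'^2$ telescope. So $f$ may be replaced by
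\[
-2(e-e^*)^2-\tfrac72\,b(1-b),\qquad e^*=2b-\tfrac{6+17\alpha}{4}.
\]
Since $e^*\in[-6,6]$, we may always take $e=e^*$.

The remaining term is nonpositive. It vanishes along the schedule
\[
y_n=50+\{n\alpha\},\qquad b_n=\lfloor(n+1)\alpha\rfloor-\lfloor n\alpha\rfloor ,
\]
which is therefore optimal.

A cycle of $k$ years has $\sum_nb_n=k\alpha$ and $0\le b_n\le1$. The concave function $\sum_nb_n(1-b_n)$ attains its minimum at a vertex of this polytope. At a vertex, all but at most one of the $b_n$ lie in $\{0,1\}$, so the minimum is $\{k\alpha\}(1-\{k\alpha\})$.

It remains to order the $b_n$ of a vertex so that the level bounds hold. The increments $\alpha-b_n$ lie in $[\alpha-1,\alpha]$ and sum to zero. Choose a nonpositive increment whenever the partial sum is nonnegative, and a positive one otherwise. The partial sums then stay in $[\alpha-1,\alpha]$, and the cycle starting at $y=51-\alpha$ is feasible.
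\end{proof}

For $\alpha=\frac12$ and odd $k$ the loss is $7/(8k)$, so the rate in Theorem~\ref{thm:rate} is sharp. The gap $J_2-J_1=7/8$ does not depend on having coinciding bounds. Widening those bounds slightly cannot lower $J_2$, and by compactness it raises $J_1$ only slightly.

The example can also be followed along the deformation of \cite{BRP}, which replaces each head by $(1-\theta)(\Delta H)_0+\theta\Delta H$ with a constant $(\Delta H)_0$ for each plant. The price-weighted annual releases are $12+9\alpha$ and $12+9\alpha+9u$, so the fixed-head revenue is constant up to a telescoping term. The loss in Proposition~\ref{prop:example} is therefore multiplied by $\theta$, and it appears as soon as $\theta>0$.

In this example the loss is small compared with the revenue. The second example shows that it can be as large as Proposition~\ref{prop:kappa} allows.

\begin{proposition}\label{prop:sharp}
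Fix $\kappa>1$ and $k\ge1$. Among cascades with two reservoirs, three seasons, concave functions $\Gamma_r$ and head ratio $\kappa$, the supremum of $J_\infty/J_k$ is $\kappa$.
\end{proposition}

\begin{proof}
The upper bound is Proposition~\ref{prop:kappa}. For the lower bound, take a small $\varepsilon>0$ and an integer $n\ge k$. Both volumes lie in $[0,1]$, and the lower reservoir must be empty at the end of each year. Let $\Gamma_1(V)=h+V$ with $h=\kappa^2/(\kappa-1)$. Let $\Gamma_2$ be smooth, concave and strictly increasing, with $\Gamma_2(0)=1$, $\Gamma_2(\varepsilon)\ge\kappa-\varepsilon$ and $\Gamma_2(1)=\kappa$. The two heads range over $[h-\kappa,h]$ and $[1,\kappa]$, so the head ratio is $\kappa$.

In season 1 the price is $\varepsilon$, the upper reservoir receives $1/n$, and only the upper plant may release. In seasons 2 and 3 the price is $1$ and only the lower plant may release. There is no other inflow, and releases are at most $1$.

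One schedule collects water for $n$ years and then transfers all of it to the lower reservoir. It releases $1-\varepsilon$ in season 2 and the rest in season 3. Hence $J_\infty\ge(1-\varepsilon)(\kappa-\varepsilon)/n$.

In a cycle of $k$ years, each plant releases $k/n$ in total, so the lower reservoir never holds more than $k/n$. Hence $J_k\le(\varepsilon h+\Gamma_2(k/n))/n$. Let $n\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\section{Conclusions}

Annual periodicity is an exact way to close a fixed-head model, and it remains exact for a single reservoir with variable head. From two reservoirs on it is an approximation, whose worst-case loss factor is the head ratio. Imposing periodicity over $k$ years instead leaves a loss of at most order $1/k$ for any given cascade. There is no general test for the existence of an optimal cycle with three reservoirs, or for the optimality of the annual cycle with four.

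The cascades used to prove undecidability have many time steps per year, widely varying prices and many fixed releases, and we do not suggest that they are typical. We leave open whether periodic optimality is decidable for two reservoirs, and whether annual optimality is decidable for two or three.

\end{document}
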